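# Long Run Discounting without a Horizon Axiom: An Exact Decision Theoretic Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitis (2019) derived a Bellman relation with a state-action dependent discount factor from six axioms on preferences over policies. A seventh axiom, horizon continuity, then gave long run discounting on finite state spaces, under a spanning condition. We determine what the first six axioms imply about the infinite horizon on their own, assuming no boundedness, measurability or continuity in time. For arbitrary state and action spaces they force rewards and discounts to be *balanced*: no finite pattern of behavior can amplify the future, and none that preserves it can earn a net reward. Conversely, the Bellman relation is solvable for all balanced rewards and discounts. In finite processes, horizon continuity is redundant for almost every discount function, and is always equivalent to a one-step ordinal condition. We identify the processes in which this equivalence holds, and show, in every process, exactly what horizon continuity adds.

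## 1 Introduction

A reward theorem for reinforcement learning (RL) has two jobs. It must show that utility obeys a one-step recursion, and it must show that the recursion can be unrolled over an infinite horizon. Pitis (2019) does the first with six axioms, which yield

$$U(s,a\Pi)=R(s,a)+\Gamma(s,a)\,\mathbb E_{z\sim T(s,a)}[U(z,\Pi)]. \tag{1}$$

The second job goes to a seventh axiom, and the discount $\Gamma$ is described there as otherwise unrestricted. Which $R$ and $\Gamma$ do the six axioms actually allow, and when do these determine $U$?

We answer these questions in the original framework. Section 2 illustrates the mechanism and Section 3 reviews earlier work. Section 4 strengthens Theorems 3 and 4 of Pitis (2019) in three ways. First, the six axioms already restrict $R$ and $\Gamma$, and the restriction has a converse (Theorems 2 and 4, Corollary 1). Second, they can force utility to equal the infinite discounted sum, and we show when they do (Theorem 3). Third, the seventh axiom can be replaced by a one-step condition in finite processes, and is equivalent to a form of long run discounting in all processes, with no spanning condition (Theorems 5–7). Section 5 discusses consequences and limitations.

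## 2 Motivation

Suppose an agent with a single state can *snooze* or *work* (the "Snooze Example"), and that

$$U(\text{snooze},\Pi)=\gamma\,U(\Pi),\qquad U(\text{work},\Pi)=1+\tfrac12U(\Pi).$$

Assume only that $U$ is real valued and values finite lotteries by their expectation.

Let $\gamma>1$, and fix a policy $\Omega$. Let $\Pi$ snooze and start over with probability $1/\gamma$, and follow $\Omega$ otherwise. Then $U(\Pi)=U(\Pi)+(1-1/\gamma)U(\Omega)$. So $U(\Omega)=0$ for every $\Omega$, which contradicts the relation for work. Thus $\gamma>1$ is impossible, although no limit was taken.

Let $\gamma<1$, and let $\Pi$ be a deterministic schedule, such as working at prime times. Unrolling the recursion leaves a remainder that we cannot bound. Instead, let $G_t$ be the product of the first $t$ discounts, and put $Z=\sum_tG_t$. Let $\Lambda$ start the schedule from step $t$ with probability $G_t/Z$, and let $\Lambda'$ be this mixture conditioned on $t\ge1$. Splitting $\Lambda$ according to whether $t=0$, and then according to its first action, gives

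$$U(\Pi)+(Z-1)U(\Lambda')=Z\,U(\Lambda)=\sum_tG_tR(a_t)+(Z-1)U(\Lambda').$$

The unknown term cancels, so $U(\Pi)$ is the discounted sum.

Only $\gamma=1$ leaves any freedom. There, any multiple of $\mathbb E[\lim_tG_t]$ may be added to $U$.

## 3 Related work

Discounted utility is classically derived with a boundedness, continuity or tail assumption (Koopmans 1960; Meyer 1976; Epstein 1983; Bleichrodt, Rohde and Wakker 2008). Pitis (2019) follows this pattern. His Theorem 3 is (1). His Theorem 4 adds horizon continuity, a finite state space and a spanning condition, and concludes that powers of the discounted transition matrix of a stationary policy tend to zero. Pitis (2026) applies that result under the same hypotheses.

The closest later results concern finite trajectories. Shakerinava and Ravanbakhsh (2022) characterize memoryless preferences by rewards and arbitrary positive multipliers. They define the utility of an infinite trajectory as a limit, which they assume exists. Bowling et al. (2023) build the range $[0,1]$ of the discount into an axiom, and pass to infinite horizons by a separate assumption. Other extensions treat lexicographic preferences (Shakerinava, Ravanbakhsh and Oberman 2025) and history dependence (Haskell 2026). To our knowledge, none derives the long run restrictions, or the infinite sum, from the one-step axioms.

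Weight functions and spectral conditions are familiar in dynamic programming (Veinott 1969; Stachurski and Zhang 2021). Peng, Stachurski and Yeh (2026) show that, for finite models with positive rewards, long run discounting is equivalent to finite maximal lifetime value. Here rewards may have either sign, and we may not assume that utility is bounded or is a sum.

Our methods have several ancestors. The first calculation in Section 2 adapts the self-similarity of the St. Petersburg lottery; compare Seidenfeld, Schervish and Kadane (2009). Banerjee and Mitra (2007) obtain a form of impatience without continuity, from the Pareto principle. Proving that an invariant linear functional is automatically continuous, by writing its arguments as differences, is an idea from harmonic analysis (Meisters and Schmidt 1972).

## 4 Theory

### 4.1 Preliminaries

A *lottery* is a finitely supported distribution. A sequential decision process (SDP) has a set $S$ of states, a set $A$ of actions, and a lottery $T(e)=T(\cdot\mid e)$ over next states for each *pair* $e=(s,a)$. Both sets are arbitrary, except that $|A|\ge2$.

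A policy assigns an action lottery to each finite history. The policy $a\Pi$ takes $a$ and then starts $\Pi$ afresh, $\Pi_n\Omega$ starts $\Omega$ afresh after $n$ steps of $\Pi$, and $b^\infty$ always takes $b$. A *prospect* $p=(s,\Pi)$ generates a process $e_t=(s_t,a_t)$, with expectation $\mathbb E_p$. For a state lottery $\sigma$, $(\sigma,\Pi)$ is the corresponding lottery of prospects.

We use two elementary facts. Since a policy sees its initial state, policies chosen separately for each initial state can be *glued* into one. Also, a rule that consults private coin flips generates the same process as the policy obtained by conditioning on the observed history (Kuhn 1953).

### 4.2 Rational preferences

The axioms of Pitis (2019) concern a strict preference $\succ$ on lotteries of prospects.

**Axioms 1–4 (Expected utility).** *The relation $\succ$ satisfies asymmetry, negative transitivity, independence and Archimedean continuity.*

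Equivalently, $\succ$ is represented by the expectation of a real function $U$ on prospects, unique up to positive affine maps (Kreps 1988, Theorem 5.15).

**Axiom 5 (Only the process matters).** *Lotteries that generate the same process are indifferent.*

The 2019 wording mentions only single prospects, but the proof of (1) there identifies mixtures of policies with lotteries. Pitis (2023) makes this identification part of the definitions, and we follow it.

**Axiom 6 (Dynamic consistency).** *$(s,a\Pi)\succ(s,a\Omega)\iff(T(s,a),\Pi)\succ(T(s,a),\Omega)$.*

**Axiom 7 (Horizon continuity).** *$U(s,\Pi_n\Omega)\to U(s,\Pi)$ for all $s,\Pi,\Omega$.*

**Theorem 1 (Bellman relation; Pitis 2019).** *Under Axioms 1–6, (1) holds for some $R$ and some $\Gamma>0$.*

*Proof.* Fix $(s,a)$. By Axiom 5, the points $(U(T(s,a),\Pi),U(s,a\Pi))$ form a convex subset of the plane. By Axiom 6, this set is the graph of a strictly increasing function. It therefore lies on a line of positive slope. ∎

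Call $s$ *active* if $U(s,\cdot)$ is not constant. By (1) and gluing, every successor of an inactive state is inactive.

Accordingly, a *specification* consists of a set $N\subseteq S$ that cannot be entered from outside, values $u:S\setminus N\to\mathbb R$, and functions $R$ and $\Gamma>0$ on $N\times A$. For $e\in N\times A$ and $z\in N$, put

$$M(e,z)=\Gamma(e)T(z\mid e),\qquad r(e)=R(e)+\Gamma(e)\sum_{y\notin N}T(y\mid e)u(y).$$

A *solution* is a function $U$ on prospects that respects Axiom 5, equals $u$ outside $N$, and satisfies (1) on $N\times A$. Every solution represents a preference obeying Axioms 1–6. Conversely, the utility of any such preference solves a specification in which $N$ is its active set. We call this a *specification of the preference*.

### 4.3 The Bellman relation as a linear equation

Fix a specification. A *path* is a finite sequence of pairs $h=e_0\cdots e_n$ with $e_0\in N\times A$. For a prospect $p$ starting in $N$, let $[p](h)$ be the probability that its process begins with $h$. Let $X$ be the linear span of the functions $[p]$, and let $X_+$ be the set of their finite nonnegative combinations. The next lemma is the sequence form of a policy (von Stengel 1996).

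**Lemma 1.** *A function $\lambda\ge0$ on paths lies in $X_+$ if and only if it has finite support at each length and*

$$\sum_b\lambda\big(h\,(z,b)\big)=\lambda(h)\,T(z\mid e_n)\quad\text{for all }h=e_0\cdots e_n\text{ and }z\in S. \tag{2}$$

*In that case $\lambda=\sum_sc_s[s,\Pi]$ for a single policy $\Pi$, where $c_s=\sum_a\lambda(s,a)$. In particular, $X_+=\{\mu\in X:\mu\ge0\}$.*

*Proof.* Both conditions hold throughout $X$. Conversely, after the history $hz$, with $h$ possibly empty, let $\Pi$ take $b$ with probability proportional to $\lambda(h\,(z,b))$. Let it act arbitrarily if these numbers all vanish. Induction on length, using (2), gives the formula. ∎

Define a discounted shift and a pairing by

$$(K\mu)(h)=\sum_{e\in N\times A}\Gamma(e)\mu(eh),\qquad f\cdot\mu=\sum_{e\in N\times A}f(e)\mu(e).$$

Splitting by the first action shows that the vectors $[s,a\Pi]$ generate $X_+$. Since $K[s,a\Pi]=\sum_zM((s,a),z)[z,\Pi]$, the map $K$ preserves $X$ and $X_+$.

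A linear relation among the vectors $[p]$, once its negative terms are moved across and both sides are normalized, says that two lotteries generate the same process. So Axiom 5 lets a solution extend linearly to $X$. Solutions thus correspond exactly to linear functionals $U$ on $X$ with

$$U(\mu-K\mu)=r\cdot\mu\qquad(\mu\in X). \tag{3}$$

Two solutions differ by a *tail term*, meaning a linear functional $H$ with $H\circ K=H$.

Write $G_t=\prod_{i<t}\Gamma(e_i)$ if $s_t\in N$. Otherwise put $G_t=0$, and read any term containing it as zero. Then $(K^t[p])(e)=\mathbb E_p[G_t\mathbf 1\{e_t=e\}]$. Iterating (3) gives, for $\mu\in X$ and $p=(s,\Pi)$ with $s\in N$,

$$U(\mu)=\sum_{t<n}r\cdot K^t\mu+U(K^n\mu), \tag{4}$$

$$U(s,\Pi_n\Omega)=\mathbb E_p\Big[\sum_{t<n}G_t\,r(e_t)+G_nU(s_n,\Omega)\Big]. \tag{5}$$

### 4.4 Balanced specifications

A *flow* is a finitely supported function $x:N\times A\to[0,\infty)$. For $z\in N$, put

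$$\operatorname{out}_x(z)=\sum_ax(z,a),\qquad\operatorname{in}_x(z)=\sum_ex(e)M(e,z).$$

A *circulation* is a flow with $\operatorname{in}_x=\operatorname{out}_x$. Each $\lambda\in X_+$ restricts to a flow on paths of length one, and (2) gives $\operatorname{out}_{K\lambda}=\operatorname{in}_\lambda$.

A specification is *balanced* if:

- **(B1)** every flow with $\operatorname{in}_x\ge\operatorname{out}_x$ is a circulation;
- **(B2)** $r\cdot x=0$ for every circulation $x$.

These conditions concern nonnegative flows, whereas (3) involves signed vectors. The next lemma connects the two. Let $D$ be either the set of all paths, or the set of paths containing an action other than a fixed $b$. Call $\lambda\in X_+$ a *majorant* of $\mu\in X$ if $\lambda\ge\mu$ on $D$, and set

$$\widehat\mu(e)=\inf\{\lambda(e):\lambda\text{ is a majorant of }\mu\}.$$

**Lemma 2.** *Assume (B1). If $K\mu\ge\mu$ on $D$, then $\widehat\mu$ is a circulation, and $\widehat{K^n\mu}=\widehat\mu$ for all $n$.*

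*Proof.* Write $\mu=\lambda_1-\lambda_2$ with $\lambda_i\in X_+$, and let $E$ be the finite set of pairs where $\lambda_1>0$. Since $\lambda_1$ is a majorant, $\widehat\mu$ is a flow supported in $E$. Also, $\mu\le0$ on paths whose first pair is outside $E$.

Fix $\varepsilon>0$. For each $e\in E$, choose a majorant whose value at $e$ is at most $\widehat\mu(e)+\varepsilon$, and restrict it to paths beginning with $e$. By Lemma 1, the sum $\lambda$ of these restrictions is again a majorant.

The set $D$ is closed under prepending pairs, so $K$ preserves inequalities on $D$. Hence $K\lambda$ is a majorant of $K\mu$, and $\operatorname{out}_{\widehat{K\mu}}\le\operatorname{out}_{K\lambda}=\operatorname{in}_\lambda$. The hypothesis gives $\widehat\mu\le\widehat{K\mu}$. Letting $\varepsilon\to0$, we obtain

$$\operatorname{out}_{\widehat\mu}\le\operatorname{out}_{\widehat{K\mu}}\le\operatorname{in}_{\widehat\mu}.$$

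By (B1), both inequalities are equalities. So $\widehat\mu$ is a circulation, and $\widehat\mu\le\widehat{K\mu}$ forces $\widehat\mu=\widehat{K\mu}$. Since $K^2\mu\ge K\mu$ on $D$, the argument iterates. ∎

**Theorem 2 (Balanced Bellman relation).** *In any SDP:*

*(a) every specification of a preference satisfying Axioms 1–6 is balanced;*

*(b) every balanced specification has a solution.*

*The preferences satisfying Axioms 1–6 are thus exactly those represented by solutions of balanced specifications.*

*Proof.* (a) Let $x$ be a flow with $d=\operatorname{in}_x-\operatorname{out}_x\ge0$, and fix a policy $\Omega$. We define a policy $\Pi$ from the states $s$ with $\operatorname{out}_x(s)>0$. It first takes $a$ with probability $x(s,a)/\operatorname{out}_x(s)$. At each later state $z\in N$, it takes $a$ with probability $x(z,a)/\operatorname{in}_x(z)$, and with the remaining probability $d(z)/\operatorname{in}_x(z)$ it switches permanently to $\Omega$, started afresh. It also switches on leaving $N$. Any $z\in N$ reached by a transition before the switch has $\operatorname{in}_x(z)>0$, so this is well defined.

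Put $\mu=\sum_s\operatorname{out}_x(s)[s,\Pi]$, so that $\mu(e)=x(e)$. After one step, the discounted mass at $z$ is $\operatorname{in}_x(z)$. Of this, $\operatorname{out}_x(z)$ continues as $(z,\Pi)$ and $d(z)$ continues as $(z,\Omega)$. Hence $K\mu=\mu+\sum_zd(z)[z,\Omega]$, and (3) gives

$$r\cdot x+\sum_zd(z)U(z,\Omega)=0\qquad\text{for every }\Omega.$$

Each $z\in N$ is active, so by gluing we can change $U(z,\Omega)$ at that state alone. Therefore $d=0$, and then $r\cdot x=0$.

(b) Suppose $K\mu=\mu$, and let $D$ be the set of all paths. By Lemma 2, $\widehat\mu$ and $\widehat{-\mu}$ are circulations. By Lemma 1, $\lambda\mapsto\lambda-\mu$ maps the majorants of $\mu$ onto those of $-\mu$. So $\mu(e)=\widehat\mu(e)-\widehat{-\mu}(e)$, and (B2) gives $r\cdot\mu=0$.

It follows that (3) defines a linear functional on $W=(I-K)X$. Its linear extensions to $X$ are the solutions. ∎

### 4.5 When utility is the discounted sum

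The *occupancy* of a prospect $p$ starting in $N$ is

$$m_p(e)=\mathbb E_p\Big[\sum_{t\ge0}G_t\mathbf 1\{e_t=e\}\Big]\in[0,\infty],\qquad e\in N\times A.$$

Call $p$ *summable* if $m_p$ is finite valued and finitely supported. Its expected discounted return is then $r\cdot m_p$.

**Theorem 3 (Determined or arbitrary).** *Fix a balanced specification and a prospect $p$ starting in $N$.*

*(a) If $p$ is summable, and either $A$ is finite or $N=S$, then every solution has $U(p)=r\cdot m_p$.*

*(b) If $p$ is not summable, there are an action $b$ and a tail term $H$ with $H[p]=1$ and $H[z,b^\infty]=0$ for all $z\in N$. In particular, $U(p)$ takes every real value as $U$ ranges over solutions.*

*Proof.* (a) Define $\mu=\sum_tK^t[p]$ path by path. Its value at a path is at most the occupancy of the first pair. So $\mu$ is finite, satisfies (2), and has finitely many first pairs in its support.

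It also has finite support at each length. If $A$ is finite, this is because each pair has finitely many possible successors. If $N=S$, it is because every pair on a supported path has positive occupancy. Thus $\mu\in X_+$ by Lemma 1. Since $\mu-K\mu=[p]$, the claim follows from (3).

(b) As $|A|\ge2$, there is an action $b$ such that $m_p$, restricted to pairs with action other than $b$, still has an infinite value or infinite support. Let $D$ be the set of paths containing an action other than $b$. Let $Y$ be the span of the vectors $[z,b^\infty]$, all of which vanish on $D$.

Suppose $[p]\in W+Y$. Then $[p]=K\mu-\mu$ on $D$ for some $\mu\in X$, so Lemma 2 applies. For each pair $e\in D$ and each $n$,

$$\sum_{t<n}(K^t[p])(e)=(K^n\mu)(e)-\mu(e)\le\widehat{K^n\mu}(e)-\mu(e)=\widehat\mu(e)-\mu(e).$$

The right side is finite valued and finitely supported, contrary to the choice of $b$. So $[p]\notin W+Y$, and some linear functional $H$ vanishes on $W+Y$ and has $H[p]=1$. ∎

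A solution might be constant at some state of $N$. We can now say when this is avoidable. Call $s\in N$ *flat* if all prospects from $s$ are summable and have the same return. This depends only on the specification.

**Corollary 1 (Exact converse).** *Suppose that $N$ is countable, and that $A$ is finite or $N=S$. A specification is that of a preference satisfying Axioms 1–6 if and only if it is balanced and has no flat state.*

*Proof.* Necessity follows from Theorems 2(a) and 3(a). Conversely, if all prospects from $s$ are summable, then $s$ is active in every solution, by Theorem 3(a). For each other $s\in N$, Theorem 3(b) gives a vector $\delta_s=[s,\Pi]-[s,b^\infty]\notin W$.

Choose among the $\delta_s$ a basis of their span modulo $W$. Extend the functional on $W$ by giving the basis vectors independent standard normal values. Each $U(\delta_s)$ is a nonconstant affine function of finitely many of these values, so almost surely all $U(\delta_s)$ are nonzero. Fix such an outcome and extend linearly to $X$. ∎

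### 4.6 How large can $\Gamma$ be?

For $w:N\to\mathbb R$ and $e=(s,a)$, put $(Cw)(e)=w(s)-\sum_zM(e,z)w(z)$. For any flow $x$,

$$(Cw)\cdot x=\sum_z\big(\operatorname{out}_x(z)-\operatorname{in}_x(z)\big)w(z). \tag{6}$$

**Lemma 3.** *Assume (B1), and let $B\subseteq N\times A$ be finite. There are $w:N\to(0,\infty)$ and a circulation $x$ supported in $B$ such that $Cw=0$ on the support of $x$ and $Cw>0$ on the rest of $B$.*

*Proof.* We use the theorem of Tucker (1956): for every real skew-symmetric matrix $Q$, there is $v\ge0$ with $Qv\ge0$ and $v+Qv>0$ in every coordinate.

View $C$ as a matrix whose rows are indexed by $B$, and whose columns are indexed by the states of $N$ that occur in $B$ or succeed its pairs. Apply the theorem to $Q(x,w)=(Cw,-C^\top x)$. Since $-C^\top x=\operatorname{in}_x-\operatorname{out}_x\ge0$, (B1) makes $x$ a circulation, and hence $w>0$. We also have $Cw\ge0$, $x+Cw>0$ and, by (6), $(Cw)\cdot x=0$. Set $w=1$ at all other states. ∎

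Call $N$ *communicating* if each of its states can be reached from each other with positive probability.

**Theorem 4 (Admissible discounts).** *Suppose $N$ cannot be entered from outside, and either $N\times A$ is finite or $N$ is communicating. For $\Gamma:N\times A\to(0,\infty)$, the following are equivalent:*

1. *$\Gamma$ is the discount of a preference that satisfies Axioms 1–6 and has active set $N$.*
2. *(B1) holds.*
3. *Some $w:N\to(0,\infty)$ satisfies $\Gamma(s,a)\sum_{z\in N}T(z\mid s,a)w(z)\le w(s)$ on $N\times A$.*

*Proof.* Theorem 2(a) gives 1 ⇒ 2, and Lemma 3 gives 2 ⇒ 3 in the finite case.

In the communicating case, fix $s_*\in N$. For each finite $B$, take $w_B$ from Lemma 3, scaled so that $w_B(s_*)=1$. Given $z$, fix routes from $s_*$ to $z$ and back, along which the products of $M$ are $c>0$ and $c'>0$. Once $B$ contains both routes, $c'\le w_B(z)\le1/c$. Take pointwise limits along an ultrafilter containing every set $\{B:B\supseteq B_0\}$. The limit is positive and finite. Each required inequality involves finitely many states, so it survives the limit.

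For 3 ⇒ 1, fix an action $b$. Put $u=0$, $R(s,a)=\mathbf 1\{a=b\}(Cw)(s,a)$ and $g(s,a)=\mathbf 1\{a=b\}w(s)$. For $\lambda\in X_+$, write $\|\lambda\|=\sum_s\operatorname{out}_\lambda(s)w(s)$. Then $0\le g\cdot\lambda\le\|\lambda\|$ and, by (6), $0\le r\cdot\lambda\le\|\lambda\|-\|K\lambda\|$.

Let LIM be a Banach limit, that is, a shift invariant linear extension of the limit to bounded sequences. Then

$$U(\mu)=\sum_tr\cdot K^t\mu+\operatorname{LIM}_t\,g\cdot K^t\mu$$

is well defined and satisfies (3). Telescoping gives $U(s,b^\infty)=w(s)>0$, while $U(s,a^\infty)=0$ for $a\ne b$. So every state of $N$ is active. ∎

Discounts above one therefore remain possible, but they cannot compound: condition 3 gives $\mathbb E_p[G_nw(s_n)]\le w(s_0)$ under every policy. For example, in the slippery Cliff Example of Pitis (2019), an attempt to stay on the high path slides to an active state half of the time. The discount $1.2$ used there is admissible, but (B1) excludes every value of $2$ or more without Axiom 7.

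### 4.7 Horizon continuity

Consider the following alternative to Axiom 7. It involves no limit, and does not say whether delay is good or bad.

**Axiom 7′ (No free delay).** *For every lottery $\sigma$ over active states and every stationary policy $\pi$, there is a policy $\Omega$ such that $(\sigma,\pi_1\Omega)$ and $(\sigma,\Omega)$ are not indifferent.*

Call an SDP *locally finite* if $A$ is finite and only finitely many states can be reached from each state.

**Theorem 5 (Automatic horizon continuity).**

*(a) Under Axioms 1–6, Axiom 7′ holds if and only if the only circulation is zero. Axiom 7 implies Axiom 7′.*

*(b) Axioms 1–6 and 7′ imply Axiom 7, for all preferences on a given SDP, if and only if that SDP is locally finite.*

*Proof.* (a) Up to scale, the nonzero flows are the functions $x(s,a)=\sigma(s)\pi(a\mid s)$. By (1),

$$U(\sigma,\pi_1\Omega)-U(\sigma,\Omega)=r\cdot x+\sum_z\big(\operatorname{in}_x(z)-\operatorname{out}_x(z)\big)U(z,\Omega).$$

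By gluing and (B2), this vanishes for all $\Omega$ exactly when $x$ is a circulation. In that case $U(\sigma,\pi_n\Omega)=U(\sigma,\Omega)$ for all $n$. Axiom 7 would then give $U(\sigma,\Omega)=U(\sigma,\pi)$ for every $\Omega$, which is impossible on active states.

(b) Let the SDP be locally finite, and let $p=(s,\Pi)$. Axiom 7 is trivial if $s$ is inactive. Otherwise, apply Lemma 3 to all pairs at active states reachable from $s$. By (a), $Cw>0$ on this finite set, so $\mathbb E_p[G_nw(s_n)]\le\beta^nw(s)$ for some $\beta<1$. Thus $p$ is summable, and the right side of (5) tends to $r\cdot m_p$. By Theorem 3(a), this limit is $U(p)$.

If the SDP is not locally finite, some prospect $p=(s,\Pi)$ uses infinitely many pairs. Indeed, take a new action at each step if $A$ is infinite, and otherwise act uniformly from a state that reaches infinitely many others. The specification $N=S$, $R=0$, $\Gamma=\frac12$ is balanced, since total inflow is half of total outflow. The tail term $H$ of Theorem 3(b) solves it. By (5), $H(s,\Pi_nb^\infty)=0$ for all $n$, while $H(p)=1$. So Axiom 7 fails. Axiom 7′ holds by (a), because $\Gamma=\frac12$ admits no nonzero circulation on any active set. ∎

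It remains to say what Axiom 7 adds in an arbitrary SDP. Define the *stakes* at $s$ by $\Delta(s)=\sup_\Pi U(s,\Pi)-\inf_\Pi U(s,\Pi)\in[0,\infty]$.

**Theorem 6 (Long run discounting).** *Under Axioms 1–6, in any SDP, Axiom 7 holds if and only if $\mathbb E_p[G_n\Delta(s_n)]\to0$ for every prospect $p$.*

*Proof.* Let $p=(s,\Pi)$ with $s$ active, the other case being trivial. Applying Lemma 1 to $K^n[p]$ and comparing (4) with (5) gives

$$|U(p)-U(s,\Pi_n\Omega)|\le\mathbb E_p[G_n\Delta(s_n)].$$

This proves sufficiency.

Now assume Axiom 7. By (1), every predecessor of a state with infinite stakes has infinite stakes. Lemma 4, proved in the Supplement, shows that no feasible trajectory keeps infinite stakes forever. The process of $p$ branches finitely, so by König's lemma $\Delta(s_n)<\infty$ almost surely for all large $n$.

Glue policies $\Omega,\Omega'$ with $U(z,\Omega)-U(z,\Omega')\ge\Delta(z)/2$ wherever $\Delta(z)<\infty$. For large $n$, (5) gives

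$$\tfrac12\,\mathbb E_p[G_n\Delta(s_n)]\le U(s,\Pi_n\Omega)-U(s,\Pi_n\Omega').$$

The right side tends to zero by Axiom 7. ∎

### 4.8 Finite processes

**Theorem 7 (Finite representation).** *Let $S$ and $A$ be finite.*

*(a) For every balanced specification, there is $\varphi:N\to\mathbb R$ such that the solutions, on prospects starting in $N$, are exactly*

$$U(p)=\varphi(s_0)+\mathbb E_p\Big[\sum_tG_t\,(r-C\varphi)(e_t)\Big]+H[p],$$

*where $H$ is a tail term. The series converges absolutely, with a bound uniform in $p$.*

*(b) Axioms 1–7 are equivalent to Axioms 1–6 and 7′. They hold if and only if $\succ$ is represented by*

$$U(p)=\mathbb E_p\Big[\sum_tR(e_t)\prod_{i<t}\Gamma(e_i)\Big], \tag{7}$$

*where $\Gamma>0$ and $\Gamma(s,a)\sum_zT(z\mid s,a)w(z)\le\beta w(s)$ on $S\times A$ for some $w>0$ and $\beta<1$.*

*(c) Axioms 1–6 alone imply Axiom 7 whenever the discount in (1) lies outside a Lebesgue null subset of $(0,\infty)^{S\times A}$. This set depends only on $T$, and contains no $\Gamma$ with all entries below one.*

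*Proof.* (a) Take $w,x$ from Lemma 3 with $B=N\times A$, and let $E$ be the support of $x$. If $y\in\mathbb R^E$ and $C^\top y=0$, then $x+\varepsilon y$ is a circulation for small $\varepsilon$, so $r\cdot y=0$ by (B2). Hence $r=C\varphi$ on $E$ for some $\varphi$.

Since $Cw>0$ off $E$, we have $|r-C\varphi|\le c\,Cw$ for some constant $c$. By (6), $\mathbb E_p\sum_tG_t(Cw)(e_t)$ telescopes to at most $w(s_0)$. This gives the convergence. With $H=0$ the formula satisfies (3), again by (6), and solutions differ by tail terms.

(b) The first claim is Theorem 5. Given the axioms, Lemma 3 provides $w>0$ with $Cw>0$ on $N\times A$. At inactive states $s$, put

$$\Gamma(s,a)=\tfrac12,\qquad R(s,a)=u(s)-\tfrac12\sum_zT(z\mid s,a)u(z),\qquad w(s)=\varepsilon.$$

Then (1) holds everywhere, and for small $\varepsilon>0$ the required inequality holds with some $\beta<1$. That inequality gives

$$\mathbb E_p\prod_{i<n}\Gamma(e_i)\le\beta^n\,\frac{\max w}{\min w}. \tag{8}$$

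Unrolling (1) for $\Pi_n\Omega$ and applying Axiom 7 now yields (7). Conversely, (8) shows that (7) converges uniformly in $p$. The resulting function depends only on the process, and satisfies (1) and Axiom 7.

(c) If Axiom 7 fails, Theorem 5 gives a nonzero circulation $x$. Take $w$ from Theorem 4. By (6), $Cw=0$ on the support of $x$. Let $F=\{s:\operatorname{out}_x(s)>0\}$, which contains every active successor of that support. For $s\in F$, choose $\pi(s)$ with $x(s,\pi(s))>0$. Then $w|_F$ is a fixed vector of the matrix $M_F^\pi=(M((s,\pi(s)),z))_{s,z\in F}$, so $\det(I-M_F^\pi)=0$.

There are finitely many choices of $F$ and $\pi$. Each determinant is a polynomial in $\Gamma$ that does not vanish when all entries of $\Gamma$ are below one. The union of their zero sets is the required null set. ∎

Inequality (8) gives the conclusion of Theorem 4 of Pitis (2019) with Axiom 7′ in place of Axiom 7, with no spanning condition, and with one rate for all history dependent policies. The function $\varphi$ in (a) is a shaping potential in the sense of Ng, Harada and Russell (1999).

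## 5 Discussion

### 5.1 The reward hypothesis

For finitely supported lotteries over finite trajectories, memoryless preferences can have any positive multipliers (Shakerinava and Ravanbakhsh 2022). This freedom ends once the agent must also rank randomized stopping rules. In the setting of Bowling et al. (2023), any transition can be repeated. If their lotteries may include a geometric number of repetitions, the first calculation of Section 2 shows that a multiplier above one makes utility constant. Their upper bound on the discount then follows from expected utility and memorylessness, for any nontrivial preference.

### 5.2 Task specification and scope

In a finite SDP, a learned or designed discount function can be checked against Theorems 4 and 7 by linear programming. If it is admissible and has no nonzero circulation, then $R$ and $\Gamma$ specify the task completely. If it has one, the designer must also choose a tail term, such as a long run average payoff.

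Our arguments rely on randomized policies and on Axiom 5. They do not apply when expected utility is required only for lotteries of deterministic policies, as in Pitis (2026). We have also retained the finitely supported transitions of the 2019 framework. Theorem 3(a) and Corollary 1 leave open the case of infinitely many actions together with inactive states.

## 6 Conclusion

The axioms that produce the Bellman relation also limit how discounts can compound, and, on summable prospects, fix the value of the infinite future. In finite processes, horizon continuity does nothing beyond excluding free delay. Whether similar results hold for transitions with continuous distributions remains open.

## References

Banerjee, K., and Mitra, T. 2007. On the impatience implications of Paretian social welfare functions. *Journal of Mathematical Economics* 43.

Bleichrodt, H.; Rohde, K.; and Wakker, P. 2008. Koopmans' constant discounting for intertemporal choice: A simplification and a generalization. *Journal of Mathematical Psychology* 52.

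Bowling, M.; Martin, J.; Abel, D.; and Dabney, W. 2023. Settling the reward hypothesis. *ICML*.

Epstein, L. 1983. Stationary cardinal utility and optimal growth under uncertainty. *Journal of Economic Theory* 31.

Haskell, W. 2026. History-dependent recursive preferences in Markov decision processes. arXiv:2607.16538.

Koopmans, T. 1960. Stationary ordinal utility and impatience. *Econometrica* 28.

Kreps, D. 1988. *Notes on the Theory of Choice*. Westview.

Kuhn, H. 1953. Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton.

Meisters, G., and Schmidt, W. 1972. Translation-invariant linear forms on $L^2(G)$ for compact abelian groups $G$. *Journal of Functional Analysis* 11.

Meyer, R. 1976. Preferences over time. In Keeney and Raiffa, *Decisions with Multiple Objectives*. Wiley.

Ng, A.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations. *ICML*.

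Peng, C.; Stachurski, J.; and Yeh, C.-H. 2026. A general theory of dynamic programming under long run discount conditions. arXiv:2612.38181.

Pitis, S. 2019. Rethinking the discount factor in reinforcement learning: A decision theoretic approach. *AAAI*.

Pitis, S. 2023. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. *NeurIPS*.

Pitis, S. 2026. Rationalizing Boltzmann rationality: An axiomatic characterization of entropy-regularized policies. arXiv:2607.17316.

Seidenfeld, T.; Schervish, M.; and Kadane, J. 2009. Preference for equivalent random variables: A price for unbounded utilities. *Journal of Mathematical Economics* 45.

Shakerinava, M., and Ravanbakhsh, S. 2022. Utility theory for sequential decision making. *ICML*.

Shakerinava, M.; Ravanbakhsh, S.; and Oberman, A. 2025. Beyond scalar rewards: An axiomatic framework for lexicographic MDPs. arXiv:2505.12049.

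Stachurski, J., and Zhang, J. 2021. Dynamic programming with state-dependent discounting. *Journal of Economic Theory* 192.

Tucker, A. 1956. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*. Princeton.

Veinott, A. 1969. Discrete dynamic programming with sensitive discount optimality criteria. *Annals of Mathematical Statistics* 40.

von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14.

## Supplement

### Infinite stakes cannot persist

**Lemma 4.** *Under Axioms 1–7, there is no infinite sequence $z_0,a_0,z_1,a_1,\dots$ with $T(z_{t+1}\mid z_t,a_t)>0$ and $\Delta(z_t)=\infty$ for all $t$.*

*Proof.* Suppose there is one, and fix an action $b$. We choose times $0=t_1<t_2<\cdots$ and policies $\Lambda^k$ recursively. Given $t_k$, put

$$c_k=2^{-k}\prod_{t<t_k}M\big((z_t,a_t),z_{t+1}\big)>0.$$

The function $U(z_{t_k},\cdot)$ is unbounded. By Axiom 7, it remains unbounded on policies that take only $b$ after finitely many steps. Choose such a policy $\Lambda^k$, taking only $b$ after $n_k\ge1$ steps, for which

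$$d_k=c_k\big(U(z_{t_k},\Lambda^k)-U(z_{t_k},b^\infty)\big)$$

satisfies $|d_k|\ge1$. Put $t_{k+1}=t_k+n_k$.

Let $\Pi$ follow the sequence from $z_0$, switching to $b^\infty$ if the state ever departs from it. At each time $t_k$, if it has not yet switched, it switches to $\Lambda^k$ with probability $\frac12$. Let $\Pi'$ be the same rule with every $\Lambda^k$ replaced by $b^\infty$.

Take $n=t_{k+1}$. Truncating with $b^\infty$ at time $n$ leaves $\Lambda^1,\dots,\Lambda^k$ unchanged and removes all later ones. Making the $k$ replacements one at a time, we can write

$$[z_0,\Pi_nb^\infty]-[z_0,\Pi'_nb^\infty]=\sum_{j\le k}\delta_j.$$

Here $\delta_j\in X$ vanishes on paths with at most $t_j$ pairs, and

$$K^{t_j}\delta_j=c_j\big([z_{t_j},\Lambda^j]-[z_{t_j},b^\infty]\big).$$

By (4), $U(\delta_j)=d_j$. Therefore

$$U(z_0,\Pi_nb^\infty)-U(z_0,\Pi'_nb^\infty)=\sum_{j\le k}d_j.$$

By Axiom 7, the left side converges as $k\to\infty$. This contradicts $|d_j|\ge1$. ∎
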